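# A Short Derivation of the Influence Function of Reweighted Least Squares Kernel Based Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Least Squares Kernel Based Regression (LS-KBR) is sensitive to outliers, and iterative reweighting is a common remedy. The main theorem of Debruyne, Christmann, Hubert and Suykens gives the influence function of the limit of this iteration and shows when it is bounded. We derive this theorem from one exact recursion, using dominated convergence and an induction. No implicit function theorem, fixed point theorem or influence function of an intermediate estimator is needed, and the loss may be nonconvex. The original argument tacitly differentiates under an expectation. We state a condition that permits this, and show by an example that the theorem is false without some condition of this kind.

## 1 Introduction

Kernel Based Regression (KBR) estimates a regression function by minimizing a penalized risk over a reproducing kernel Hilbert space (RKHS). With the least squares loss this is a linear problem, but the influence function is unbounded [Christmann and Steinwart, 2007]. Suykens et al. [2002] proposed to refit with weights computed from the residuals. Later developments can be found in Dong and Yang [2019] and in the survey of De Brabanter and De Brabanter [2021].

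Influence functions of iteratively defined estimators were studied in finite dimensions by Dollinger and Staudte [1991] and Jorgensen [1993]. For reweighted LS-KBR the central result is Theorem 4 of Debruyne et al. [2010]. It states that the limit $T_\infty$ of the reweighted estimators $T_k$ has influence function $(S-C)^{-1}g$ if $\|S^{-1}C\|<1$, with $S$, $C$ and $g$ as in Section 3.3 below.

Their derivation starts from a representer theorem of De Vito et al. [2004]. It computes the influence function of each $T_k$ from that of its predecessor, expands the result as a sum of operator products, and lets $k\to\infty$. This gives the limit of the influence functions. To obtain the influence function of the limit, two limits must still be interchanged.

Another route is the implicit function theorem, used for smooth convex losses by Christmann and Steinwart [2007] and Zhang et al. [2024]. It requires proving that the estimating equation is continuously differentiable. For a nonconvex loss one must also show that the iteration selects the root supplied by that theorem.

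Here we instead subtract the expected answer from the iterates and bound the difference. The results are the following.

- The difference satisfies an exact recursion. One inequality then keeps the iterates near the right root, controls all large $k$ at once, and identifies the influence function (Theorem 1). Neither a bounded kernel nor a continuous derivative of the weight function is required.
- The identity behind the recursion also gives convergence under small contamination for continuously differentiable weights (Proposition 1). For convex losses it removes the condition $\|S^{-1}C\|<1$ (Theorem 2).
- Two assumptions are implicit in the original derivation: the initial estimator has an influence function, and one may differentiate under the expectation. We weaken the first to continuity and secure the second by the usual domination condition. The latter cannot simply be omitted (Section 4.2).

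The ingredients are classical. Our estimate is a perturbed form of the proof of Ostrowski's theorem on points of attraction, in its version for Newton-like iterations [Ortega and Rheinboldt, 1970, Chapter 10]. Working with secant slopes instead of derivatives goes back to Carathéodory and is familiar for scalar M-estimators [Serfling, 1980, Chapter 7]. Arora et al. [2019] use it to differentiate fixed points of contractions. Our contribution is to combine these ideas into a direct proof for reweighted LS-KBR. None of the cited results is used in the proofs.

Section 2 fixes notation. Section 3 contains the complete proof of the main theorem, and Section 4 gives examples. The two supplementary results are proved in the Appendix.

## 2 Kernel based regression

### 2.1 Kernels

Let $K$ be a continuous kernel on $\mathcal X\subseteq\mathbb R^d$ with RKHS $\mathcal H$ and feature map $\Phi(x)=K(\cdot,x)$, so that $f(x)=\langle f,\Phi(x)\rangle$. Let $\mathcal Y\subseteq\mathbb R$. All distributions $Q$ of $(X,Y)\in\mathcal X\times\mathcal Y$ are assumed to satisfy
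$$\mathbb E_Q\left[Y^2+K(X,X)\right]<\infty .$$
For a bounded kernel this is the moment condition of Debruyne et al. [2010].

We write $r_f=Y-f(X)$ and $\Phi=\Phi(X)$. The operator $h\mapsto h(X)\Phi(X)$ is denoted by $\Phi\otimes\Phi$. It is positive semidefinite and has norm $K(X,X)$. Expectations of vectors and operators are Bochner integrals, and all their limits are taken in norm.

### 2.2 Contamination

For $z=(z_x,z_y)\in\mathcal X\times\mathcal Y$ put $P_\epsilon=(1-\epsilon)P+\epsilon\Delta_z$, where $\Delta_z$ is the point mass at $z$. The influence function [Hampel et al., 1986] of a functional $T$ is
$$IF(z;T,P)=\lim_{\epsilon\downarrow0}\frac{T(P_\epsilon)-T(P)}{\epsilon}.$$

## 3 Reweighted LS-KBR

### 3.1 Definition

Throughout, the weight function $w:\mathbb R\to[0,\infty)$ is even, differentiable and nonincreasing on $[0,\infty)$. These are the conditions $(w_1)$–$(w_3)$ of Debruyne et al. [2010]. We put $\psi(r)=rw(r)$ and fix $\lambda>0$. For $\lambda=0$ see Remark 2.

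**Definition 1** *Given an initial estimator $T_0$ with values in $\mathcal H$, let*
$$T_{k+1}(Q)=\arg\min_{h\in\mathcal H}\ \mathbb E_Q\left[w(r_{T_k(Q)})\,r_h^2\right]+\lambda\|h\|^2,$$
*and let $T_\infty(Q)=\lim_{k\to\infty}T_k(Q)$ where this limit exists.*

### 3.2 Representation

Define
$$S_Q(f)=\lambda\,\mathrm{id}+\mathbb E_Q[w(r_f)\,\Phi\otimes\Phi],\qquad G_Q(f)=\mathbb E_Q[\psi(r_f)\Phi]-\lambda f .$$
Let $f=T_k(Q)$. Expanding the squares shows that the objective in Definition 1 at $h=f+d$, minus its value at $h=f$, equals
$$\langle S_Q(f)d,d\rangle-2\langle G_Q(f),d\rangle. \tag{1}$$
Since $S_Q(f)$ is self-adjoint and $S_Q(f)\ge\lambda\,\mathrm{id}$, it is invertible, and
$$T_{k+1}(Q)=f+S_Q(f)^{-1}G_Q(f). \tag{2}$$

A subscript $\epsilon$ will stand for $Q=P_\epsilon$. Both $S_\epsilon(f)$ and $G_\epsilon(f)$ are jointly continuous in $(\epsilon,f)$. Indeed, they are affine in $\epsilon$, and their integrands are continuous in $f$ and dominated, for bounded $\|f\|$, by a multiple of $Y^2+K(X,X)$.

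### 3.3 Influence functions

Fix $P$, with limit $f_*=T_\infty(P)$ and residual $r_*=r_{f_*}$. We make two regularity assumptions.

- $(a_1)$ For every $z$, $T_0(P_\epsilon)\to T_0(P)$ as $\epsilon\downarrow0$.
- $(a_2)$ For $f$ in some ball $U$ centred at $f_*$, the variables $|\psi'(r_f)|K(X,X)$ have a common $P$-integrable bound.

The first holds for a fixed initial fit, for unweighted LS-KBR, and for every $T_0$ that has an influence function. The second holds for every $P$ if $rw'(r)$ is bounded; see also Section 4.1.

The operators called $S_{w,\infty}$ and $C_{w,\infty}$ by Debruyne et al. [2010] are
$$S=S_P(f_*),\qquad C=-\mathbb E_P[w'(r_*)\,r_*\,\Phi\otimes\Phi].$$
Assume, as they do, that $\|S^{-1}C\|<1$. Then $S-C=S(\mathrm{id}-S^{-1}C)$ is invertible. Fix $z$ and put
$$g=\psi(z_y-f_*(z_x))\Phi(z_x)-\mathbb E_P[\psi(r_*)\Phi],\qquad u=(S-C)^{-1}g .$$
We show in three steps that $u$ is the influence function.

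*Step 1: a secant identity.* Letting $k\to\infty$ in (2) gives $G_P(f_*)=0$, and hence $G_\epsilon(f_*)=\epsilon g$.

Let $\psi[s,t]=(\psi(s)-\psi(t))/(s-t)$, with $\psi[s,s]=\psi'(s)$. For $f,h\in U$ define
$$B_\epsilon(f,h)=\lambda\,\mathrm{id}+\mathbb E_{P_\epsilon}\big[\psi[r_f,r_h]\,\Phi\otimes\Phi\big].$$
By the mean value theorem, the bound in $(a_2)$ dominates this integrand under $P$. Since $r_f-r_h=-(f-h)(X)$,
$$G_\epsilon(f)=G_\epsilon(h)-B_\epsilon(f,h)(f-h). \tag{3}$$
As $f\to f_*$ we have $\psi[r_f,r_*]\to\psi'(r_*)=w(r_*)+r_*w'(r_*)$ pointwise. Dominated convergence therefore gives
$$B_\epsilon(f,f_*)\to S-C\qquad\text{as }(\epsilon,f)\to(0,f_*). \tag{4}$$

*Step 2: the recursion.* Put $e_k=T_k(P_\epsilon)-f_*-\epsilon u$, and suppose that $f=T_k(P_\epsilon)$ lies in $U$. Equation (3) with $h=f_*$ reads
$$G_\epsilon(f)=\epsilon g-B_\epsilon(f,f_*)(e_k+\epsilon u).$$
Substituting this in (2) gives
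$$e_{k+1}=A_\epsilon(f)\,e_k+\epsilon\,b_\epsilon(f), \tag{5}$$
where, by (4), as $(\epsilon,f)\to(0,f_*)$,
$$\begin{aligned}
A_\epsilon(f)&:=\mathrm{id}-S_\epsilon(f)^{-1}B_\epsilon(f,f_*)\ \to\ S^{-1}C,\\
b_\epsilon(f)&:=S_\epsilon(f)^{-1}\big(g-B_\epsilon(f,f_*)u\big)\ \to\ 0 .
\end{aligned}$$

*Step 3: the estimate.* Fix $q$ with $\|S^{-1}C\|<q<1$, and let $\eta\in(0,1)$. Choose $\delta\in(0,1)$ such that $\epsilon\le\delta$ and $\|f-f_*-\epsilon u\|\le\delta$ together imply
$$f\in U,\qquad \|A_\epsilon(f)\|\le q,\qquad \|b_\epsilon(f)\|\le(1-q)\eta .$$
For $\epsilon\le\delta$, equation (5) then shows that
$$\|e_k\|\le\delta\quad\Longrightarrow\quad\|e_{k+1}\|\le q\|e_k\|+(1-q)\eta\epsilon\le\delta .$$

Choose $m$ with $\|T_m(P)-f_*\|<\delta$. By $(a_1)$ and $m$ applications of the continuous update (2), $T_m(P_\epsilon)\to T_m(P)$. Thus $\|e_m\|\le\delta$ for all sufficiently small $\epsilon$. For these $\epsilon$, induction gives
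$$\|e_k\|\le q^{k-m}\delta+\eta\epsilon\qquad\text{for all }k\ge m. \tag{6}$$
Hence $\limsup_k\|e_k\|/\epsilon\le\eta$ for all sufficiently small $\epsilon>0$. Since $\eta$ was arbitrary, we have proved the main theorem.

**Theorem 1** *Let $f_*=T_\infty(P)$. Assume $(a_1)$, $(a_2)$ and $\|S^{-1}C\|<1$. Then for every $z\in\mathcal X\times\mathcal Y$,*
$$\lim_{\epsilon\downarrow0}\ \limsup_{k\to\infty}\left\|\frac{T_k(P_\epsilon)-f_*}{\epsilon}-(S-C)^{-1}g\right\|=0. \tag{7}$$
*In particular, as soon as $T_\infty$ is defined at $P_\epsilon$ for small $\epsilon$, its influence function exists and*
$$IF(z;T_\infty,P)=(S-C)^{-1}\Big(\psi(z_y-f_*(z_x))\Phi(z_x)-\mathbb E_P[\psi(r_*)\Phi]\Big). \tag{8}$$

Formula (8) is that of Theorem 4 in Debruyne et al. [2010]. Their assumption $\mathbb E_Pw(r_*)>0$ is not needed. Their robustness conclusion follows at once: if $\psi$ is bounded and $K(x,x)\le\kappa^2$ for all $x$, then
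$$\sup_z\|IF(z;T_\infty,P)\|\le2\kappa\,\|\psi\|_\infty\,\|(S-C)^{-1}\| .$$
This holds even when the initial estimator is not robust.

The original statement takes the map $T_\infty$ as given, on the basis of a separate convergence theorem (their Theorem 2). The proof of that theorem shows that the increments are square summable, which by itself does not imply convergence. We neither use that theorem nor claim it in full generality. Relation (7) holds whether or not the iterates at $P_\epsilon$ converge, so (8) remains valid if $T_\infty(P_\epsilon)$ is taken to be any cluster point. For continuously differentiable weights, convergence at $P_\epsilon$ follows from a second use of (3).

**Proposition 1** *If in Theorem 1 the derivative $w'$ is continuous, then for every $z$ the limit $T_\infty(P_\epsilon)$ exists for all sufficiently small $\epsilon$.*

**Remark 1.** In Theorem 1, $(a_2)$ can be replaced by the bare assumption that differentiating under the expectation is valid. By this we mean that $C$ exists and that $G_P$ has Fréchet derivative $C-S$ at $f_*$. For $v=f-f_*\ne0$, define instead
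$$B_0(f,f_*)=S-C-\frac{\langle\cdot,v\rangle}{\|v\|^2}\big(G_P(f)+(S-C)v\big),$$
and let $B_0(f_*,f_*)=S-C$. Put $B_\epsilon=(1-\epsilon)B_0+\epsilon B_1$, with $B_1$ unchanged. Then (3) with $h=f_*$ and (4) still hold, and these are the only properties of $B_\epsilon$ used in Steps 2 and 3.

**Remark 2.** Positivity of $\lambda$ served only to invert $S_Q(f)$. Theorem 1 therefore also holds for $\lambda=0$ if $S$ and all $S_P(T_k(P))$ are invertible, as the original formulas presuppose. Since invertible operators form an open set, the first $m$ steps are defined for small $\epsilon$, and the later steps are defined if $\delta$ is small enough.

### 3.4 On the condition for convergence

Debruyne et al. [2010] examine the condition $\|S^{-1}C\|<1$ in two special regression models. If $\psi$ is nondecreasing, that is, if the associated loss is convex, the secant identity makes the condition unnecessary.

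**Theorem 2** *Let $\lambda>0$ and let $\psi$ be nondecreasing. Then $T_\infty(Q)$ exists for every $Q$ and does not depend on $T_0$. Formula (8) holds for every $P$ and $z$, and $\|IF(z;T_\infty,P)\|\le\|g\|/\lambda$.*

For bounded kernels and smooth losses, this influence function is the one obtained by Christmann and Steinwart [2007, Theorem 15], as Debruyne et al. [2010] already observe.

## 4 Examples

### 4.1 Weight functions

Since $rw'(r)\le0$, we always have $\psi'\le w(0)$. Thus $(a_2)$ only restricts how steeply $\psi$ descends, and it is automatic when $\psi$ is nondecreasing. For a bounded kernel it also holds whenever $|w'(r)|\le c(1+|r|)$, because then $|\psi'(r_f)|\le c'(1+Y^2)$ on $U$. This includes all Lipschitz weight functions satisfying the conditions of Section 3.1.

Logistic weights have $\psi=\tanh$. With a Gaussian kernel, Theorem 2 bounds the norm of the influence function by $2/\lambda$ for every $P$ and every initial fit.

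Huber and Hampel weights have finitely many corners and a Lipschitz $\psi$. Theorem 1 and Proposition 1 extend to them if $r_*$ avoids the corners $P$-almost surely. To see this, set $\psi[s,s]=0$ at a corner. The $P$-part of $B_\epsilon(f,h)$ still converges by dominated convergence as $f,h\to f_*$, and the $\Delta_z$-part is $O(\epsilon)$.

### 4.2 A counterexample without domination

Take $K\equiv1$, so that $\mathcal H=\mathbb R$. Let $\lambda=2$ and
$$P(Y=n)=P(Y=-n)=2^{-n-1},\qquad n\ge1 .$$
Let $w$ be smooth and even with $w(0)=1$. On $[0,\infty)$ let it decrease by $2^{-n}$ across each interval $[n+8^{-n}/2,\ n+8^{-n}]$, $n\ge1$, and be constant between these intervals. Then $w$ satisfies the conditions of Section 3.1, and $\psi$ is bounded.

Start from unweighted LS-KBR, $T_0(Q)=\mathbb E_QY/3$. The update is
$$f\mapsto\frac{\mathbb E_Q[w(Y-f)Y]}{2+\mathbb E_Q\,w(Y-f)} .$$
By symmetry, $T_k(P)=0$ for all $k$. Since $w'$ vanishes at the integers, $C=0$. Thus every hypothesis printed in the original Theorem 4 holds, and so does $(a_1)$.

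For $0<f\le1$ we have
$$\mathbb E_P[w(Y-f)Y]=\sum_{n\ge1}n2^{-n-1}\big(w(n-f)-w(n+f)\big)\ge f^{2/3}/8 .$$
Indeed, all terms are nonnegative, and a term with $8^{-n}\le f\le8^{1-n}$ is at least $4^{-n}/2\ge f^{2/3}/8$.

Now take $z_y=1$ and $0<\epsilon\le1/2$. At $Q=P_\epsilon$ the numerator of the update lies in $[f^{2/3}/16,\,2]$ and the denominator lies in $[2,3]$. So the update sends $f\in(0,1]$ into $[f^{2/3}/48,\,1]$. Since $T_0(P_\epsilon)=\epsilon/3$, the positive numbers $x_k=48^3\,T_k(P_\epsilon)$ satisfy $x_{k+1}\ge x_k^{2/3}$. Therefore
$$\liminf_{k\to\infty}T_k(P_\epsilon)\ge48^{-3}\qquad\text{for all }\epsilon\in(0,1/2].$$
As $T_\infty(P)=0$, the influence function does not exist. Some assumption such as $(a_2)$ is thus needed in any correct version of the theorem.

## 5 Conclusion

Written with secant slopes, a reweighting step becomes the exact recursion (5) for the error of the first order approximation. Its linear coefficient tends to $S^{-1}C$ and its inhomogeneous term is small relative to $\epsilon$. The resulting bound (6) gives the influence function of the limiting estimator without differentiating any iterate or interchanging limits. With a bounded kernel and a bounded $\psi$, this influence function is bounded even when the iteration starts from ordinary LS-KBR.

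## Appendix

**Proof of Proposition 1**

Write $f_k=T_k(P_\epsilon)$ and $d_k=f_{k+1}-f_k$. If $f_k,f_{k+1}\in U$, then (2) and (3) give
$$S_\epsilon(f_{k+1})\,d_{k+1}=G_\epsilon(f_{k+1})=\big(S_\epsilon(f_k)-B_\epsilon(f_{k+1},f_k)\big)d_k .$$
Since $\psi'$ is continuous, $\psi[r_f,r_h]\to\psi'(r_*)$ pointwise as $f,h\to f_*$. By dominated convergence,
$$S_\epsilon(f)^{-1}\big(S_\epsilon(h)-B_\epsilon(f,h)\big)\to S^{-1}C\qquad\text{as }(\epsilon,f,h)\to(0,f_*,f_*).$$
In Step 3, choose $\delta$ so small that this operator also has norm at most $q$ whenever $\epsilon\le\delta$ and $f,h$ lie within $\delta$ of $f_*+\epsilon u$. For small $\epsilon$, Step 3 shows that all $f_k$ with $k\ge m$ lie in this ball. Thus $\|d_{k+1}\|\le q\|d_k\|$ for $k\ge m$, and $(f_k)$ converges. $\square$

**Proof of Theorem 2**

Now $0\le\psi'\le w(0)$. So the secant operator $B_Q(f,h)$, defined with $Q$ in place of $P_\epsilon$, exists for all $Q$, $f$ and $h$. It satisfies (3) and $B_Q(f,h)\ge\lambda\,\mathrm{id}$. Consequently
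$$\lambda\|f-h\|\le\|G_Q(f)-G_Q(h)\| . \tag{9}$$

We use the classical descent inequality for reweighting [Huber, 1981, Debruyne et al., 2010]. Let $V(r)=\int_0^{r^2}w(\sqrt t)\,dt$ and $R(f)=\mathbb E_QV(r_f)+\lambda\|f\|^2\in[0,\infty)$. Monotonicity of $w$ gives $V(s)-V(r)\le w(r)(s^2-r^2)$. With $f_k=T_k(Q)$ and $d_k=f_{k+1}-f_k$, equations (1) and (2) then yield
$$R(f_{k+1})-R(f_k)\le-\langle S_Q(f_k)d_k,d_k\rangle\le-\lambda\|d_k\|^2 .$$
Hence $d_k\to0$. The operators $S_Q(f_k)$ are uniformly bounded, so $G_Q(f_k)=S_Q(f_k)d_k\to0$. By (9), the sequence $(f_k)$ is Cauchy and its limit is the unique zero of $G_Q$.

Finally let $f_\epsilon=T_\infty(P_\epsilon)$. Since $G_\epsilon(f_\epsilon)=0$ and $G_\epsilon(f_*)=\epsilon g$, equation (3) gives
$$\frac{f_\epsilon-f_*}{\epsilon}=B_\epsilon(f_\epsilon,f_*)^{-1}g .$$
The right side has norm at most $\|g\|/\lambda$, so $f_\epsilon\to f_*$. By (4), the right side therefore converges to $(S-C)^{-1}g$, where $S-C\ge\lambda\,\mathrm{id}$ is invertible. $\square$

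## References

S. Arora, H. Browne, and D. Daners. An alternative approach to Fréchet derivatives. arXiv:1910.11531, 2019.

A. Christmann and I. Steinwart. Consistency and robustness of kernel-based regression in convex risk minimization. *Bernoulli*, 13:799–819, 2007.

K. De Brabanter and J. De Brabanter. Robustness by reweighting for kernel estimators: an overview. *Statistical Science*, 36:578–594, 2021.

M. Debruyne, A. Christmann, M. Hubert, and J.A.K. Suykens. Robustness of reweighted least squares kernel based regression. *Journal of Multivariate Analysis*, 101:447–463, 2010. Theorem numbers refer to the preprint of March 31, 2009.

E. De Vito, L. Rosasco, A. Caponnetto, M. Piana, and A. Verri. Some properties of regularized kernel methods. *Journal of Machine Learning Research*, 5:1363–1390, 2004.

M.B. Dollinger and R.G. Staudte. Influence functions of iteratively reweighted least squares estimators. *Journal of the American Statistical Association*, 86:709–716, 1991.

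H. Dong and L. Yang. Kernel based regression with robust loss function via iteratively reweighted least squares. arXiv:1903.11202, 2019.

F.R. Hampel, E.M. Ronchetti, P.J. Rousseeuw, and W.A. Stahel. *Robust Statistics: The Approach Based on Influence Functions*. Wiley, New York, 1986.

P.J. Huber. *Robust Statistics*. Wiley, New York, 1981.

M.A. Jorgensen. Influence functions for iteratively defined statistics. *Biometrika*, 80:253–265, 1993.

J.M. Ortega and W.C. Rheinboldt. *Iterative Solution of Nonlinear Equations in Several Variables*. Academic Press, New York, 1970.

R.J. Serfling. *Approximation Theorems of Mathematical Statistics*. Wiley, New York, 1980.

J.A.K. Suykens, J. De Brabanter, L. Lukas, and J. Vandewalle. Weighted least squares support vector machines: robustness and sparse approximation. *Neurocomputing*, 48:85–105, 2002.

S. Zhang, H. Xu, and H. Sun. Statistical robustness of kernel learning estimator with respect to data perturbation. arXiv:2406.10555, 2024.
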